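\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cp}{\mathbb{C}^+}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Pst}{\mathcal{P}_{\mathrm{stable}}}
\newcommand{\dd}{\mathrm{d}}

\title{Stability of the heterogeneous May model\\ from a smoothed lowest eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the main results of Mergny and Majumdar on the stability of the system $\dd n/\dd t=-(A+\sqrt T J)n$. Here $J$ is an $N\times N$ GOE matrix and $A$ is a diagonal matrix of positive decay rates, whose empirical distribution and minimum are assumed to converge. The critical strength $T_c$ comes from one observation: the variational formula for the spectral edge, viewed as a function of the matrix and of the time $\tau$, solves the matrix heat equation up to an error $(N\tau)^{-1/2}$. This locates the mean lowest eigenvalue within $2\sqrt{T/N}$, from both sides, without using the limiting spectral density. The same computation, together with Slepian's inequality, gives the exponential rate of the probability of instability for $T<T_c$. For equally spaced rates we also prove the parametric formula for the limiting density and the log-sinh formula for the rate.
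\end{abstract}

\section{Introduction}

When does a large system of randomly coupled species return to equilibrium after a small perturbation? May \cite{May} turned this into a question about random matrices. In the heterogeneous version of his model, studied by Mergny and Majumdar \cite{MM}, the deviations of $N$ populations from equilibrium obey
\begin{equation}
\frac{\dd n}{\dd t}=-Bn,\qquad B=A+\sqrt T\,J,\qquad A=\mathrm{Diag}(a_1,\dots,a_N),
\end{equation}
where $a_i>0$, $T>0$, and $J$ belongs to the Gaussian Orthogonal Ensemble (GOE). Write $\lambda(M)$ for the lowest eigenvalue of a real symmetric matrix $M$. The probability of stability is $\Pst(T,N)=\Prob[\lambda(B)>0]$. The rates may depend on $N$, and in all limit statements we assume that
\begin{equation}\tag{H}\label{H}
\frac1N\sum_{i=1}^N\delta_{a_i}\to\mu\ \text{ weakly, with $\mu$ a probability measure,}\qquad \min_i a_i\to\alpha .
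\end{equation}
The answers are expressed through the two functions
\begin{equation}\label{z}
g_0(\xi)=\int\frac{\mu(\dd a)}{\xi-a},\qquad z(\xi)=\xi+Tg_0(\xi).
\end{equation}

The first main result of \cite{MM} is the value $T_c$ at which the limit of $\Pst$ drops from $1$ to $0$. We prove it in the following form (Theorem~\ref{thm:Tc}):
\begin{equation}\label{Tc}
\lambda(B)\to b_-(T):=\sup_{\xi<\alpha}z(\xi),\qquad T_c=\sup_{\xi<\alpha}\frac{\xi}{|g_0(\xi)|}.
\end{equation}
The second is a parametric formula for the limiting spectral density when the rates are equally spaced (Theorem~\ref{thm:rho}). The third, for the same rates, is the function $\Phi_-$ in the estimate $1-\Pst=\exp[-\frac N2\Phi_-(T)+o(N)]$ for $T<T_c$. We prove, for all rates satisfying \eqref{H}, that
\begin{equation}\label{Phi}
\Phi_-(T)=\frac1T\int_{-\infty}^{\alpha}z(\xi)_+\,\dd\xi ,
\end{equation}
and that for equally spaced rates this is the expression found in \cite{MM} (Theorem~\ref{thm:LD}). So the system is stable when the graph of $z$ rises above the axis, and the area above the axis is the cost of making it unstable.

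The derivations in \cite{MM} are at the level of rigour of theoretical physics. They use Dyson Brownian motion, the Burgers equation and Harish-Chandra--Itzykson--Zuber integrals. The limits have also been proved. For \eqref{Tc}, the usual proof has three parts: Pastur's equation for the limiting spectrum \cite{Pastur}, Biane's description of its support \cite{Biane}, and an argument that excludes stray eigenvalues. The last part can be done with resolvents \cite{CDFF} or, more briefly, by a one-sided Gaussian comparison as in \cite{CY}. Another route is the general two-sided comparison of Gaussian matrices with free operators \cite{BBvH,BCSvH}. The large deviations were proved by McKenna \cite{McKenna} and by Boursier and Guionnet \cite{BG}; see Section~\ref{sec:relations}.

Our contribution is the proof. We apply the formula for $b_-$ to an arbitrary matrix, and regard
\begin{equation}\label{Lambda}
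\Lambda(M,\tau)=\max_{\xi<\lambda(M)}Z(M,\tau,\xi),\qquad Z(M,\tau,\xi)=\xi-\frac\tau N\Tr(M-\xi)^{-1},
\end{equation}
as a smooth substitute for $\lambda(M)$. One second derivative shows that $\E\Lambda(A+\sqrt tJ,T-t)$ barely depends on $t$. At $t=0$ it is the predicted edge, and at $t=T$ it is $\E\lambda(B)$. This replaces all three parts of the usual proof. For the large deviations we repeat the computation, with $Z$ averaged over an interval.

The function $\Lambda$ is not new. It is a case of Lehner's formula for a free spectral edge \cite{Lehner}. It is also an optimized form of the barrier of \cite{BSS}, dual to the square-root regularizer of \cite{ALO}. Interpolation between a Gaussian matrix and its free model is the idea of \cite{BBvH}, where it is applied to moments and resolvents. Potentials of Lehner type have recently been used to steer walks in matrix discrepancy \cite{Kathuria}. We have not found the two-sided estimates of Propositions~\ref{prop:edge} and~\ref{prop:laplace} in the literature.

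Section~\ref{sec:model} fixes the setting. Section~\ref{sec:Tc} contains the whole proof for the critical strength. Section~\ref{sec:rho} treats the density and Section~\ref{sec:LD} the large deviations. The textbook facts that we use are stated in the Appendix; no random matrix limit theorem is assumed.

\section{The homogeneous and the heterogeneous model}\label{sec:model}

\subsection{Equal rates}

The matrix $J$ has density proportional to $\exp(-\frac N4\Tr J^2)$ on real symmetric matrices. Equivalently, it is centred Gaussian with $\E J_{ij}J_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/N$. Hence, for a fixed symmetric matrix $K$,
\begin{equation}\label{moments}
\E(\Tr KJ)^2=\frac2N\Tr K^2,\qquad \E[JKJ]=\frac{(\Tr K)I+K}{N}.
\end{equation}
When all $a_i=1$, we have $z(\xi)=\xi-T/(1-\xi)$. Formulas \eqref{Tc} and \eqref{Phi} then give the classical values $T_c=\max_\xi\xi(1-\xi)=\frac14$ and $\Phi_-(T)=\int_2^{1/\sqrt T}\sqrt{y^2-4}\,\dd y$.

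\subsection{Unequal rates}

Under \eqref{H} we have $0\le\alpha\le\inf\supp\mu$. On $(-\infty,\alpha)$ the function $g_0$ is negative and decreasing, and $z$ is strictly concave with $z(\xi)<\xi$. The setting of \cite{MM} is implicitly $\alpha=\inf\supp\mu$. Some assumption on the lowest rate is necessary: replacing one $a_i$ by $1/N$ leaves $\mu$ unchanged, but gives $T_c=0$ in \eqref{Tc}.

The \emph{flat initial condition} of width $\sigma>0$ is $a_i=1+\sigma(i-1)/N$. Then $\mu$ is uniform on $[1,1+\sigma]$, with centre $b^\star=1+\sigma/2$, and
\begin{equation}\label{flat}
\alpha=1,\qquad g_0(\xi)=\frac1\sigma\ln\frac{\xi-1}{\xi-1-\sigma}.
\end{equation}

\section{Critical strength and the matrix heat equation}\label{sec:Tc}

\subsection{Two rules of calculus}

A dot denotes the derivative at $\epsilon=0$ along the line $M+\epsilon J$. For a smooth function $F(M,\tau)$, $\tau>0$, put $\cL F=\frac12\E\ddot F$, where the expectation is over $J$ with $M$ fixed. Let $B_t=A+\sqrt tJ$. Gaussian integration by parts gives
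\begin{equation}\label{heat}
\frac{\dd}{\dd t}\,\E F(B_t,T-t)=\E\big[(\cL F-\partial_\tau F)(B_t,T-t)\big],\qquad 0<t<T.
\end{equation}
This is valid if $F$, $\partial_\tau F$ and the first two derivatives in $M$ grow at most exponentially in $\|M\|$, locally uniformly in $\tau>0$.

Next, suppose that a smooth function $\phi(M,\tau,v)$ has a unique critical point in $v$, at which $\partial_v^2\phi\ne0$. By the implicit function theorem, the critical value $V(M,\tau)$ is smooth, and
\begin{equation}\label{envelope}
\partial_\tau V=\partial_\tau\phi,\qquad \dot V=\dot\phi,\qquad \ddot V=\ddot\phi-\frac{(\partial_v\dot\phi)^2}{\partial_v^2\phi}.
\end{equation}

\subsection{The smoothed lowest eigenvalue}

\begin{proposition}\label{prop:edge}
For every $N\ge1$, every real symmetric $A$ and every $T>0$,
\[
\big|\E\lambda(A+\sqrt TJ)-\Lambda(A,T)\big|\le2\sqrt{T/N}.
\]
\end{proposition}

\begin{proof}
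The function $Z$ in \eqref{Lambda} has $\partial_\xi^2Z<0$ and tends to $-\infty$ at both ends of $(-\infty,\lambda(M))$. At its maximum, the positive definite matrix $R=(M-\xi)^{-1}$ satisfies
\begin{equation}\label{crit}
\Tr R^2=N/\tau .
\end{equation}
By \eqref{envelope},
\[
\partial_\tau\Lambda=-\frac{\Tr R}N,\qquad
\dot\Lambda=\frac\tau N\Tr R^2J,\qquad
\ddot\Lambda=-\frac{2\tau}N\left[\Tr R^2JRJ-\frac{(\Tr R^3J)^2}{\Tr R^3}\right].
\]
These are bounded uniformly in $M$, by \eqref{crit} and $|\Tr R^3J|\le\|J\|\Tr R^3$, so \eqref{heat} applies. Averaging over $J$ with \eqref{moments} gives
\[
\cL\Lambda=-\frac{\tau}{N^2}\left[\Tr R^2\,\Tr R+\Tr R^3-2\,\frac{\Tr R^6}{\Tr R^3}\right].
\]
By \eqref{crit}, the first term is exactly $\partial_\tau\Lambda$. Since $0\le\Tr R^6\le(\Tr R^3)^2$, the other two give
\[
|\cL\Lambda-\partial_\tau\Lambda|\le\frac\tau{N^2}\Tr R^3\le\frac\tau{N^2}(\Tr R^2)^{3/2}=\frac1{\sqrt{N\tau}} .
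\]
Integrating \eqref{heat}, we get $|\E\Lambda(B_t,T-t)-\Lambda(A,T)|\le2\sqrt{T/N}$ for $t<T$. The choice $\xi=\lambda(M)-\sqrt\tau$ shows that $\lambda(M)-2\sqrt\tau\le\Lambda(M,\tau)\le\lambda(M)$. Now let $t\uparrow T$.
\end{proof}

\subsection{The critical strength}

It remains to let $N\to\infty$ in a deterministic formula.

\begin{theorem}\label{thm:Tc}
Assume \eqref{H}, and define $b_-(T)$ and $T_c$ by \eqref{Tc}. Then $\lambda(B)\to b_-(T)$ in probability, and
\[
\lim_{N\to\infty}\Pst(T,N)=\begin{cases}1&\text{if }T<T_c,\\0&\text{if }T>T_c.\end{cases}
\]
If $\alpha>0$, then $T_c$ is the unique positive zero of $b_-$.
\end{theorem}

\begin{proof}
Put $z_N=Z(A,T,\cdot)$ and fix $\delta>0$. The functions $a\mapsto1/(a-\xi)$ with $\xi\le\alpha-\delta$ are uniformly bounded and uniformly Lipschitz on $[\alpha-\delta/2,\infty)$. Also $z_N'\le1$. Hence
\begin{equation}\label{conv}
\begin{gathered}
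z_N\to z\quad\text{uniformly on }(-\infty,\alpha-\delta],\\
z_N(\xi)\le z(\xi-2\delta)+3\delta\quad\text{for all }\xi<\min_ia_i,\text{ once $N$ is large}.
\end{gathered}
\end{equation}
It follows that $\Lambda(A,T)=\max z_N\to b_-(T)$. The function $\lambda$ is $1$-Lipschitz, so $\Var\lambda(B)\le2T/N$ by the Poincar\'e inequality. Proposition~\ref{prop:edge} now gives the convergence.

If $T<T_c$, then $z(\xi)=\xi-T|g_0(\xi)|>0$ for some $\xi<\alpha$, so $b_-(T)>0$. If $T\ge T_c$, then $z\le-(T-T_c)|g_0(-1)|$ on $[-1,\alpha)$ and $z\le-1$ further left. So $b_-(T)\le0$, strictly if $T>T_c$. Finally, if $\alpha>0$ then $T_c>0$, so $|g_0|$ stays bounded along a sequence on which $\xi/|g_0(\xi)|\to T_c$. For $T=T_c$ we have $z\to0$ along this sequence, and thus $b_-(T_c)=0$.
\end{proof}

By concavity, if $1+Tg_0'(\xi)=0$ has a root $\xi_*(T)<\alpha$, then this is its lowest root and $b_-(T)=z(\xi_*(T))$. The critical strength is then determined by the equations of \cite{MM}:
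\begin{equation}
1+T_c\,g_0'(\xi_*)=0,\qquad \xi_*+T_c\,g_0(\xi_*)=0 .
\end{equation}
Such a root exists exactly when $T\int(a-\alpha)^{-2}\mu(\dd a)>1$. Otherwise the supremum is approached as $\xi\uparrow\alpha$, and \eqref{Tc} still applies.

\medskip\noindent\emph{The flat initial condition.}
By \eqref{flat}, the root solves $(\xi-1)(\xi-1-\sigma)=T$, so $\xi_*=b^\star-\frac12\sqrt{\sigma^2+4T}$. Substituting it in $z$, and setting $b_+=2b^\star-b_-$, we obtain
\begin{equation}\label{edges}
b_\pm(T)=b^\star\pm\left[\frac12\sqrt{\sigma^2+4T}+\frac{2T}\sigma\arsinh\frac{\sigma}{2\sqrt T}\right].
\end{equation}
Therefore $T_c$ is the unique solution of
\begin{equation}
h\!\left(\frac{4T_c}{\sigma^2}\right)=\frac1\sigma,\qquad h(u)=\frac{\sqrt{1+u}-1}2+\frac u2\ln\frac{1+\sqrt{1+u}}{\sqrt u}.
\end{equation}
Equivalently, $T_c=\sup_{0<\xi<1}\sigma\xi/\ln(1+\frac\sigma{1-\xi})$. This form shows that $T_c\sim\sigma/\ln\sigma$ as $\sigma\to\infty$. As $\sigma\to0$, Jensen's bound $|g_0(\xi)|\ge1/(b^\star-\xi)$ and the choice $\xi=b^\star/2$ give $T_c=(1+\sigma)/4+O(\sigma^2)$.

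\section{The density for the flat initial condition in parametric form}\label{sec:rho}

\noindent\emph{The limiting resolvent.}
For completeness we include the standard derivation of Pastur's equation under \eqref{H}; compare \cite{Pastur,Biane}. Fix $\zeta$ in the upper half-plane $\Cp$. We have
\begin{equation}\label{imz}
\im z(\xi)=\im\xi\,\Big(1-T\int\frac{\mu(\dd a)}{|\xi-a|^2}\Big).
\end{equation}
So any solution $\xi\in\Cp$ of $z(\xi)=\zeta$ has $T\int|\xi-a|^{-2}\mu(\dd a)<1$. Two distinct solutions $\xi,\xi'$ would give $T\int(\xi-a)^{-1}(\xi'-a)^{-1}\mu(\dd a)=1$, contradicting the Cauchy--Schwarz inequality. Hence there is at most one.

Let $G=(\zeta-B)^{-1}$, $g_N=\frac1N\Tr G$ and $\xi_N=\zeta-T\,\E g_N$. The sequence $\xi_N$ is bounded and $\im\xi_N\ge\im\zeta$. Integration by parts and \eqref{moments} give
\[
(\zeta-A)\,\E G=I+\sqrt T\,\E[JG]=I+T\,\E[g_NG]+\frac TN\E G^2 .
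\]
The Poincar\'e inequality gives $\Var g_N=O(N^{-2})$. Thus $(\xi_N-A)\E G=I+O(1/N)$ in operator norm, and $\E g_N=\frac1N\Tr(\xi_N-A)^{-1}+O(1/N)$. So every limit point of $\xi_N$ solves $z(\xi)=\zeta$. Call the unique solution $\xi(\zeta)$. As the variances are summable, almost surely
\begin{equation}\label{g}
g_N(\zeta)\to g(\zeta):=g_0(\xi(\zeta))=\frac{\zeta-\xi(\zeta)}T .
\end{equation}
Since $\xi(\mathrm iy)=\mathrm iy+O(1/y)$, we have $\mathrm iy\,g(\mathrm iy)\to1$ as $y\to\infty$. The empirical spectral distribution of $B$ therefore converges almost surely to a probability measure $\rho_T$ with resolvent $g$.

\medskip\noindent\emph{The lower edge.}
If $\alpha=\inf\supp\mu$, then $b_-(T)$ equals $c:=\inf\supp\rho_T$. Indeed, $c\ge b_-(T)$ by Theorem~\ref{thm:Tc}. On $(-\infty,c)$, the function $\xi(w)=w-Tg(w)$ is real analytic with $\xi'\ge1$. So $g_0=g\circ\xi^{-1}$ has continuous real boundary values on the open half-line $\xi((-\infty,c))$, which therefore carries no mass of $\mu$. Hence $\xi(w)<\alpha$ and $w=z(\xi(w))\le b_-(T)$ for all $w<c$.

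\medskip\noindent\emph{The parametric solution.}
Write $\sinc y=(\sin y)/y$ and
\[
f(\rho)=\cos(\pi\sigma\rho)+\frac{\sigma^2}{2T}\sinc(\pi\sigma\rho).
\]
On $[0,1/\sigma]$ this function decreases strictly from $1+\sigma^2/(2T)$ to $-1$. Let $\rho^\star$ be the point where it equals $1$.

\begin{theorem}\label{thm:rho}
For the flat initial condition and every $T>0$, the limit $\rho_T$ has a continuous density. It vanishes outside $(b_-(T),b_+(T))$, has maximum $\rho^\star$, and takes the value $\rho\in(0,\rho^\star]$ exactly at the points
\begin{equation}\label{param}
b=b^\star\pm\frac T\sigma\left[\ln\Big(f(\rho)+\sqrt{f(\rho)^2-1}\Big)+\frac{\sqrt{f(\rho)^2-1}}{\sinc(\pi\sigma\rho)}\right].
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:Tc}, applied to $B$ and to $2b^\star-B$, shows that $\rho_T$ is carried by $[b_-,b_+]$. Parametrize $\xi\in\Cp$ by $\sigma g_0(\xi)=x-\mathrm iy$, with $x\in\mathbb R$ and $0<y<\pi$. In particular $|\im g|<\pi/\sigma$, so $\rho_T$ has no atoms. Inverting \eqref{flat} gives $\xi=b^\star+\frac\sigma2\coth\frac{x-\mathrm iy}2$, and so
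\[
z(\xi)=b^\star+\frac\sigma2\,\frac{\sinh x+\mathrm i\sin y}{\cosh x-\cos y}+\frac T\sigma(x-\mathrm iy).
\]
Put $y=\pi\sigma\rho$. Then $z(\xi)$ is real exactly when $\cosh x=f(\rho)$, and in that case it equals \eqref{param}. These points $\xi$ form an open arc. At its two ends $\rho\to0$, and $z$ tends to the values $b_\pm$ of \eqref{edges}.

Let $\xi_0$ lie on the arc, and let $b=z(\xi_0)$. By the open mapping theorem, $z$ maps every small neighbourhood of $\xi_0$ onto a neighbourhood of $b$. The uniqueness of $\xi(\zeta)$ then forces $\xi(\zeta)\to\xi_0$ as $\zeta\to b$ in $\Cp$. Thus $z$ is injective on the arc, and so maps it homeomorphically onto $(b_-,b_+)$. Moreover $-\frac1\pi\im g(\zeta)\to-\frac1\pi\im g_0(\xi_0)=\rho$. The inversion formula completes the proof.
\end{proof}

\noindent\emph{Near the edges.}
At the left end of the arc, $\xi\to\xi_*$, where $z'(\xi_*)=0$ and $z''(\xi_*)=-\sqrt{\sigma^2+4T}/T$. By \eqref{g}, the density is $\im\xi/(\pi T)$. Hence, as $\epsilon\downarrow0$,
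\begin{equation}\label{sqrt}
\rho_T(b_-+\epsilon)=\rho_T(b_+-\epsilon)\sim\frac{\kappa}{\pi}\sqrt\epsilon,\qquad \kappa=\sqrt{2/T}\,(\sigma^2+4T)^{-1/4}.
\end{equation}

\section{The Laplace transform and the large deviations in the stable phase}\label{sec:LD}

\subsection{The Laplace transform of the lowest eigenvalue}

For $s>0$, we replace the largest value of $Z$ by its largest average over an interval of length $s\tau$:
\begin{equation}
\Lambda_s(M,\tau)=\max_{v<\lambda(M)}\frac1{s\tau}\int_{v-s\tau}^vZ(M,\tau,\xi)\,\dd\xi .
\end{equation}

\begin{proposition}\label{prop:laplace}
For every $N\ge1$, every real symmetric $A$ and all $s,T>0$, the matrix $B=A+\sqrt TJ$ satisfies
\[
\Lambda_s(A,T)\le-\frac2{Ns}\ln\E\,e^{-Ns\lambda(B)/2}\le\Lambda_s(A,T)+2\sqrt{T/N}.
\]
\end{proposition}

\begin{proof}
Let $U=e^{-Ns\Lambda_s/2}$. Computing the integral gives $\ln U=\min_{v<\lambda(M)}\phi$, where
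\[
\phi(M,\tau,v)=-\frac{Nsv}2+\frac{Ns^2\tau}4+\frac12\ln\frac{\det(M-v+s\tau)}{\det(M-v)} .
\]
We must show that $e^{-s\sqrt{NT}}\,U(A,T)\le\E e^{-Ns\lambda(B)/2}\le U(A,T)$.

\smallskip\noindent\emph{Upper bound.}
Let $\gamma\in\mathbb R$ and $\eta\in\mathbb R^N$ be standard Gaussian and independent of $J$. For unit vectors $x$, put
\[
X_x=x^{\mathsf T}Bx+\sqrt{2T/N}\,\gamma,\qquad Y_x=x^{\mathsf T}Ax+2\sqrt{T/N}\,\eta\cdot x .
\]
The means agree. The covariance of $X$ exceeds that of $Y$ by $\frac{2T}N(1-x\cdot x')^2$, which vanishes at $x=x'$. Take $v<\lambda(A)$ and $u=v-sT$. Completing the square gives $Y_x\ge u-\frac TN\eta^{\mathsf T}(A-u)^{-1}\eta$. Slepian's inequality and a Gaussian integral now yield
\[
e^{Ns^2T/4}\,\E e^{-Ns\lambda(B)/2}=\E e^{-\frac{Ns}2\min X}\le\E e^{-\frac{Ns}2\min Y}\le e^{-Nsu/2}\left(\frac{\det(A-u)}{\det(A-v)}\right)^{1/2}.
\]
This says that $\E e^{-Ns\lambda(B)/2}\le e^{\phi(A,T,v)}$. Minimize over $v$.

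\smallskip\noindent\emph{Lower bound.}
We follow the proof of Proposition~\ref{prop:edge}. Put $P=(M-v)^{-1}$, $Q=(M-v+s\tau)^{-1}$ and $D=P^2-Q^2$. These matrices commute and are positive definite, and $P-Q=s\tau PQ$. We have $\partial_v^2\phi=\frac12\Tr D>0$, and $\phi\to+\infty$ at both ends of its range. At the minimum,
\begin{equation}\label{crit2}
\Tr(P-Q)=Ns,\qquad\text{and hence}\qquad \|P-Q\|\le Ns,\quad \|Q\|^2\le\Tr PQ=N/\tau .
\end{equation}
The other derivatives there are
\begin{gather*}
\partial_\tau\phi=\frac{Ns^2}4+\frac s2\Tr Q=\frac{(\Tr P)^2-(\Tr Q)^2}{4N},\\
\dot\phi=-\tfrac12\Tr(P-Q)J,\qquad \partial_v\dot\phi=-\tfrac12\Tr DJ,\qquad \ddot\phi=\tfrac12\Tr(PJPJ-QJQJ).
\end{gather*}
By \eqref{envelope} and \eqref{crit2}, the corresponding derivatives of $V=\ln U$ are bounded uniformly in $M$, so \eqref{heat} applies to $U$. We evaluate $\cL U/U=\frac12\E(\ddot V+\dot V^2)$ with \eqref{moments}. The products of traces again cancel against the time derivative, leaving
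\[
\frac{\cL U-\partial_\tau U}{U}=\frac1{4N}\left[\Tr D-2\,\frac{\Tr D^2}{\Tr D}+\Tr(P-Q)^2\right].
\]
Choose a common eigenvector on which $P$ and $Q$ have eigenvalues $p$ and $q$ with $p^2-q^2=\|D\|$. Since $\Tr D^2/\Tr D\le\|D\|\le\Tr D$, the bracket is at least
\[
-(p^2-q^2)+(p-q)^2=-2q(p-q)\ge-2Ns\sqrt{N/\tau},
\]
by \eqref{crit2}. Thus $\frac{\dd}{\dd t}\ln\E U(B_t,T-t)\ge-\frac s2\sqrt{N/(T-t)}$, and so
\[
\E U(B_t,T-t)\ge e^{-s\sqrt{NT}}\,U(A,T)\qquad(t<T).
\]
The choice $v=\lambda(M)-\sqrt\tau$ shows that $\lambda(M)-2\sqrt\tau-s\tau/2\le\Lambda_s(M,\tau)\le\lambda(M)$. Let $t\uparrow T$ and use dominated convergence.
\end{proof}

\subsection{Relation to other approaches}\label{sec:relations}

Le Doussal \cite{LeDoussal} obtained the large-$N$ limit of this Laplace transform by the non-rigorous replica method, and deduced the rate function from it. Proposition~\ref{prop:laplace} proves his formula for the GOE, with an explicit error. Our upper bound is the classical comparison of a quadratic with a linear Gaussian process \cite{DS}. Stojnic \cite{Stojnic} applies such comparisons to exponential moments of undeformed ensembles, and finds that the resulting upper bounds match the known rates.

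McKenna \cite{McKenna} proves the large deviation principle by tilting with spherical integrals. His proof uses their asymptotics, concentration of the spectral measure and local laws. Boursier and Guionnet \cite{BG} decompose along the lowest eigenvector and solve a functional equation for the rate. Both papers also cover questions that we do not treat: non-Gaussian entries in the first, and deviations of an outlier towards the bulk in the second. For the probability of instability, Proposition~\ref{prop:laplace} leaves only Cram\'er's change of measure on the real line.

For the flat initial condition, the link between the two inverse branches of $z$ and the log-sinh interaction goes back to Claeys and Wang \cite{CW}. We verify what we need of it by one contour integral.

\subsection{The rate function below the critical strength}

\begin{theorem}\label{thm:LD}
Assume \eqref{H}. For every $T>0$ and $w<b_-(T)$,
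\begin{equation}\label{Psi}
\lim_{N\to\infty}-\frac2N\ln\Prob[\lambda(B)\le w]=\Psi(w):=\frac1T\int_{-\infty}^\alpha\big(z(\xi)-w\big)_+\,\dd\xi .
\end{equation}
In particular, $\Pst(T,N)=1-\exp[-\frac N2\Psi(0)+o(N)]$ for $T<T_c$. For the flat initial condition,
\begin{equation}\label{logsinh}
\Psi(w)=\frac{(w-b^\star)^2-(b_--b^\star)^2}{2T}-\int_{b_-}^{b_+}\left[\ln\frac{b-w}{b-b_-}+\ln\frac{\sinh\frac{\sigma(b-w)}{2T}}{\sinh\frac{\sigma(b-b_-)}{2T}}\right]\rho_T(b)\,\dd b .
\end{equation}
\end{theorem}

\begin{proof}[Proof of \eqref{Psi}]
Write $\lambda=\lambda(B)$. By Proposition~\ref{prop:laplace} and \eqref{conv}, for every $s>0$,
\[
-\frac2N\ln\E e^{-Ns\lambda/2}\to L(s):=\sup_{v<\alpha}\frac1T\int_{v-sT}^vz(\xi)\,\dd\xi .
\]
For $x<b_-$, the set $\{\xi<\alpha:z(\xi)>x\}$ is a nonempty bounded interval. Call its length $T\ell(x)$. Since $z$ is strictly concave and takes every value below $b_-$, the function $\ell$ is continuous and strictly decreasing. This interval maximizes the integral of $z-x$, so
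\begin{equation}\label{dual}
L(s)\le\Psi(x)+sx,\qquad\text{with equality at }s=\ell(x).
\end{equation}
Markov's inequality with $s=\ell(w)$ gives $\Prob[\lambda\le w]\le\exp[-\frac N2\Psi(w)+o(N)]$.

By \eqref{dual}, the difference quotient of $L$ between $\ell(x)$ and $\ell(x')$ lies between $x$ and $x'$. Hence $L'(\ell(x))=x$. Fix $\delta>0$, let $x=w-\delta$ and $s=\ell(x)$, and consider the probability measure proportional to $e^{-Ns\lambda/2}\,\dd\Prob$. Under it, Markov's inequality bounds the probabilities of $\lambda<x-\delta$ and of $\lambda>x+\delta$ by
\[
\exp\Big[-\frac N2\big(L(s\pm\epsilon)-L(s)\mp\epsilon x+\epsilon\delta\big)+o(N)\Big].
\]
Both tend to $0$ if $\epsilon>0$ is small. Therefore
\[
\Prob[\lambda\le w]\ge e^{Ns(x-\delta)/2}\,\E\big[e^{-Ns\lambda/2}\,\mathbf 1_{|\lambda-x|\le\delta}\big]=\exp\Big[-\frac N2\big(\Psi(x)+s\delta\big)+o(N)\Big].
\]
Let $\delta\downarrow0$.
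\end{proof}

The rate is now known. The remaining step only converts it to the form \eqref{logsinh} used in \cite{MM}.

\begin{proof}[Proof of \eqref{logsinh}]
For $w<b_-$, the equation $z(\xi)=w$ has two simple roots $\xi_1(w)<\xi_*<\xi_2(w)$ in $(-\infty,1)$, and $\Psi'(w)=(\xi_1-\xi_2)/T$. Both sides of \eqref{logsinh} tend to $0$ as $w\uparrow b_-$, since $\rho_T$ is bounded. Put $k=\sigma/T$. The derivatives of the two sides agree provided that
\begin{equation}\label{two}
\int\frac{\rho_T(b)\,\dd b}{b-w}=\frac{\xi_1-w}T,\qquad \frac k2\int\coth\frac{k(b-w)}2\,\rho_T(b)\,\dd b=\frac{b^\star-\xi_2}T .
\end{equation}
We saw in Section~\ref{sec:rho} that $w-Tg(w)$ is a root in $(-\infty,1)$ which increases with $w$. It is therefore $\xi_1$, and this is the first identity.

By analyticity, it suffices to prove the second identity for very negative $w$. Fix a large circle $\Gamma$, centred at $0$, around $[\xi_*,1+\sigma]$. The curve $z(\Gamma)$ winds once around $[b_-,b_+]$. By \eqref{imz}, \eqref{g} and complex conjugation, $g(z(\xi))=(z(\xi)-\xi)/T$ on $\Gamma$. Take $w<\min_\Gamma\re z$ and put $H(\zeta)=1-e^{k(w-\zeta)}$, which has no zero in $\re\zeta>w$. By \eqref{flat},
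\[
K(\xi):=H(z(\xi))=1-e^{k(w-\xi)}\,\frac{\xi-1-\sigma}{\xi-1}
\]
extends meromorphically to $\mathbb C$, with a single simple pole at $1$. Since $|K-1|<1$ on $\Gamma$, it has exactly one zero inside $\Gamma$, which must be $\xi_2$. Cauchy's formula and the residue theorem give
\[
\int\frac{H'(b)}{H(b)}\rho_T(b)\,\dd b=\frac1{2\pi\mathrm i}\oint_{z(\Gamma)}\frac{H'(\zeta)}{H(\zeta)}g(\zeta)\,\dd\zeta=-\frac1{2\pi\mathrm iT}\oint_\Gamma\xi\,\frac{K'(\xi)}{K(\xi)}\,\dd\xi=\frac{1-\xi_2}T .
\]
As $H'(b)/H(b)=\frac k2\coth\frac{k(b-w)}2-\frac k2$, this is the second identity in \eqref{two}.
\end{proof}

\noindent\emph{The rate near the edge.}
For the flat initial condition, $T\Psi(b_--\epsilon)$ is the area of a cap of height $\epsilon$ under the graph of $z$. To leading order the cap is a parabola of half-width $T\kappa\sqrt\epsilon$, with $\kappa$ as in \eqref{sqrt}. Hence $\Psi(b_--\epsilon)\sim\frac43\kappa\,\epsilon^{3/2}$. This gives the exponent found in \cite{MM}, together with its constant.

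\section{Conclusion}

The formula for the spectral edge is an approximate solution of the matrix heat equation. With the Poincar\'e inequality, this determines the critical strength for all rates satisfying \eqref{H}. Averaging the formula over an interval leads to the probability of instability for $T<T_c$. Neither argument uses the limiting density or the joint law of the eigenvalues. In particular, the auxiliary deformed GUE of \cite{MM} is not needed.

We have not treated the Tracy--Widom window around $T_c$, which \cite{MM} quotes from \cite{LS}, nor the rate at speed $N^2$ for $T>T_c$, which \cite{MM} leaves open.

\begin{thebibliography}{99}\small
\bibitem{May} R. M. May, Will a large complex system be stable?, \emph{Nature} 238 (1972), 413--414.
\bibitem{MM} P. Mergny and S. N. Majumdar, Stability of large complex systems with heterogeneous relaxation dynamics, arXiv:2110.04209.
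\bibitem{Pastur} L. A. Pastur, On the spectrum of random matrices, \emph{Theor. Math. Phys.} 10 (1972), 67--74.
\bibitem{Biane} P. Biane, On the free convolution with a semi-circular distribution, \emph{Indiana Univ. Math. J.} 46 (1997), 705--718.
\bibitem{CDFF} M. Capitaine, C. Donati-Martin, D. F\'eral and M. F\'evrier, Free convolution with a semicircular distribution and eigenvalues of spiked deformations of Wigner matrices, \emph{Electron. J. Probab.} 16 (2011), 1750--1792.
\bibitem{CY} B. Collins and Y. Yamagishi, A Sudakov--Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums, arXiv:2606.21137.
\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability, arXiv:2108.06312.
\bibitem{BCSvH} A. S. Bandeira, G. Cipolloni, D. Schr\"oder and R. van Handel, Matrix concentration inequalities and free probability II. Two-sided bounds and applications, arXiv:2406.11453.
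\bibitem{McKenna} B. McKenna, Large deviations for extreme eigenvalues of deformed Wigner random matrices, arXiv:1910.13566.
\bibitem{BG} J. Boursier and A. Guionnet, Large deviations for the smallest eigenvalue of a deformed GOE with an outlier, arXiv:2408.09256.
\bibitem{Lehner} F. Lehner, Computing norms of free operators with matrix coefficients, \emph{Amer. J. Math.} 121 (1999), 453--486.
\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, \emph{SIAM J. Comput.} 41 (2012), 1704--1721.
\bibitem{ALO} Z. Allen-Zhu, Z. Liao and L. Orecchia, Spectral sparsification and regret minimization beyond matrix multiplicative updates, \emph{Proc. STOC} (2015).
\bibitem{Kathuria} T. Kathuria, A walk from free probability to matrix discrepancy I: Matrix Spencer, arXiv:2609.18914.
\bibitem{LeDoussal} P. Le Doussal, Large deviations of the largest eigenvalue for deformed GOE/GUE random matrices via replica, arXiv:2503.12148.
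\bibitem{DS} K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, North-Holland, 2001.
\bibitem{Stojnic} M. Stojnic, An RDT based approach to large deviations of Wishart and Wigner matrices spectral edges, arXiv:2606.25501.
\bibitem{CW} T. Claeys and D. Wang, Random matrices with equispaced external source, arXiv:1212.3768.
\bibitem{LS} J. O. Lee and K. Schnelli, Edge universality for deformed Wigner matrices, \emph{Rev. Math. Phys.} 27 (2015), 1550018.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.
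\end{thebibliography}

\appendix
\section{Standard facts}

Theorem~\ref{thm:Tc} uses only the first of these.

\medskip\noindent\emph{The Gaussian Poincar\'e inequality} \cite[Chapter 3]{BLM}.
If a real function $F$ on symmetric matrices is $C$-Lipschitz for the norm $(\Tr M^2)^{1/2}$, then $\Var F(J)\le2C^2/N$. For $\lambda(B)$ one can take $C=\sqrt T$. For the real and imaginary parts of $g_N(\zeta)$ one can take $C=\sqrt{T/N}\,(\im\zeta)^{-2}$.

\medskip\noindent\emph{Slepian's inequality} \cite[Section 3.3]{LT}.
Let $X$ and $Y$ be centred Gaussian vectors with $\E X_i^2=\E Y_i^2$ and $\E X_iX_j\ge\E Y_iY_j$. Then $\Prob[X_i\ge c_i\text{ for all }i]\ge\Prob[Y_i\ge c_i\text{ for all }i]$ for all real $c_i$. As the thresholds are arbitrary, a common mean may be added to both vectors. Integrating the tails gives $\E e^{-r\min X}\le\E e^{-r\min Y}$ for $r>0$. By monotone convergence along a countable dense set, this extends to continuous processes on the sphere.

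\medskip\noindent\emph{Resolvents of measures} (see \cite[Section 2.4]{AGZ}).
The resolvent of a probability measure $\nu$ on $\mathbb R$ is $g_\nu(\zeta)=\int(\zeta-b)^{-1}\nu(\dd b)$. Suppose that $g_{\nu_N}$ converges on a countable dense subset of $\Cp$. Then it converges on all of $\Cp$, and if the limit $g$ satisfies $\mathrm iy\,g(\mathrm iy)\to1$ as $y\to\infty$, then $\nu_N$ converges weakly to a probability measure with resolvent $g$. If $-\frac1\pi\im g_\nu$ extends continuously from $\Cp$ to an open real interval, its boundary value is the density of $\nu$ there. Finally, $\nu(\{b\})=-\lim_{\epsilon\downarrow0}\epsilon\im g_\nu(b+\mathrm i\epsilon)$.

\end{document}
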